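\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{note}{Note}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathsf{L}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\A}[1]{\textbf{A}\ref{#1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Touching Discontinuities And The Low-Temperature Bias\\ Of The Unadjusted Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex potentials whose gradient jumps across compact hypersurfaces, Johnston and Sabanis proved that ULA with stepsize $\gamma$ has Wasserstein bias $O(\gamma^{1/2})$, with a constant that blows up with the inverse temperature $\beta$. We determine how far this can be improved, in fixed dimension and for $\beta\ge1$. We give one piecewise quadratic potential, with jumps on two touching circles, whose bias is of exact order $\gamma^{1/2}$ when $\beta$ is a large multiple of $1/\gamma$. Conversely, every strongly convex potential with linearly growing gradient has $W_1$ bias $O(\min\{\gamma^{1/2},\gamma\beta^{1/2}\})$. Hence order $\alpha\in[1/2,1]$ in $W_1$ costs exactly a factor $\beta^{\alpha-1/2}$ in the worst case. The obstruction is geometric. Given finitely many convex hypersurfaces, the hinge-type potentials on them with a nondegenerate minimiser all have $W_1$ bias $O(\gamma)$ uniformly in $\beta$ if the hypersurfaces meet cleanly to second order. If they do not, one of these potentials has uniform order exactly $1/2$.
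\end{abstract}

\section{Introduction}
Given a potential $U:\R^d\to\R$ and an inverse temperature $\beta$, the measure $\pi_\beta\propto e^{-\beta U}$ is invariant for the Langevin SDE
\begin{equation}\label{eq:sde}
dY_t=-\nabla U(Y_t)\,dt+\sqrt{2/\beta}\,dW_t .
\end{equation}
The Unadjusted Langevin Algorithm (ULA) is its Euler scheme
\begin{equation}\label{eq:ula}
x_{n+1}=x_n-\gamma\nabla U(x_n)+\sqrt{2\gamma/\beta}\,z_{n+1},\qquad x_0=\xi,
\end{equation}
where the $z_n$ are iid standard Gaussians independent of $\xi$. Its invariant law $\rho_{\beta,\gamma}$ differs from $\pi_\beta$, and we call $W_p(\rho_{\beta,\gamma},\pi_\beta)$ the bias. Large $\beta$ is the relevant regime for optimisation and for concentrated posteriors. If $U$ is strongly convex and $\nabla U$ is Lipschitz, large $\beta$ is harmless: after rescaling, the theorem of Pedrotti and Whalley \cite{PW} gives a $W_2$ bias of $O(\gamma\beta^{-1/2})$.

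Less is known when $\nabla U$ is discontinuous. For strongly convex $U$, Johnston and Sabanis \cite{JS} proved order $1/2$ in every $W_p$ when $\nabla U$ is Lipschitz between finitely many compact hypersurfaces, which may intersect in any way. Under linear growth alone they obtained order $1/4$. The convex optimisation method of Durmus, Majewski and Miasojedow \cite{DMM} gives order $1/2$ in $W_2$, and Fr\"uhwirth and Habring \cite{FH} extended it to gradients of linear growth. Semi-convex potentials are treated in \cite{JLMS}. For the Moreau--Yosida variant of \eqref{eq:ula} at fixed temperature, Xin and Zhang \cite{XZ} reached order $3/4$ up to logarithms, which is also the barrier for pathwise approximation on a fixed grid \cite{MY}.

Two remarks in \cite{JS} ask, in effect, how much room is left. Remark 1 there suggests that the order cannot be pushed past $3/4$. Remark 3 observes that the constant in the order $1/2$ bound diverges as $\beta\to\infty$, because the proof relies on regularisation by noise. We show that the order and the dependence on $\beta$ must be traded against each other, and that the trade is governed by how the hypersurfaces intersect.

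Theorem \ref{th:example} gives a single potential, covered by \cite{JS}, for which no order above $1/2$ holds uniformly in $\beta$. Theorem \ref{th:upper} shows that this example is extremal. Theorem \ref{th:clean} gives order $1$ uniformly in $\beta$ under a local condition at the minimiser. Theorem \ref{th:dichotomy} shows that, for hinge-type potentials with a nondegenerate minimiser, the worst uniform order on a given family of hypersurfaces is either at least $1$ or exactly $1/2$, and says which.

The mechanism behind the lower bound is as follows. Near a minimiser lying on a hypersurface of discontinuity, $\pi_\beta$ has width $\beta^{-1}$ across the hypersurface and $\beta^{-1/2}$ along it. Two hypersurfaces that touch with different curvatures are about $\beta^{-1}$ apart at distance $\beta^{-1/2}$ from the contact point. The cusp between them therefore carries a fixed share of the mass of $\pi_\beta$. When $\beta\gamma$ is large, the noise in \eqref{eq:ula} is much wider than the cusp. The algorithm steps over it, feels the wrong tangential force, and settles on the wrong law at scale $\beta^{-1/2}$.

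Several of our tools have well-known sources. Following the iterates along an active manifold is an idea from nonsmooth stochastic approximation, see Davis, Drusvyatskiy and Jiang \cite{DDJ}. The convexity inequality behind Theorem \ref{th:upper}(i) is a pathwise form of the one in \cite{DMM}. Section \ref{sec:density} belongs to the Poisson equation approach to invariant measures \cite{MST,PW,XZ}, and Theorem \ref{th:clean} uses the generator form of Stein's method \cite{Bar}. A square-root bias also occurs in nonsmooth contractive stochastic approximation \cite{ZHCX}, but there it measures the distance from the mean iterate to a fixed point, rather than a discretisation error.

\subsection{Assumptions}
Our standing assumptions are those of \cite[Theorem 2]{JS}. We write $\nabla U$ for a Borel selection of the subdifferential $\partial U$.

\begin{assumptionA}\label{a:convex}
\textbf{(Strong Convexity)} For some $\mu>0$, the function $U-\frac\mu2|\cdot|^2$ is convex.
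\end{assumptionA}
\begin{assumptionA}\label{a:growth}
\textbf{(Linear Growth)} For some $m,L>0$ and all $x$, one has $|\nabla U(x)|\le m+L|x|$.
\end{assumptionA}

We translate so that the minimiser is $0$ and $U(0)=0$. Then
\begin{equation}\label{eq:coercive}
U(x)\ge\tfrac\mu2|x|^2,\qquad \langle x,\nabla U(x)\rangle\ge U(x)+\tfrac\mu2|x|^2 .
\end{equation}
The third assumption is needed only for Theorem \ref{th:clean}. It is a nondegenerate form of Shapiro's decomposability \cite{Sha}, and is close to Lewis's partial smoothness \cite{Lew}.

\begin{assumptionA}\label{a:clean}
\textbf{(Clean Minimiser)} Near $0$ one has $U=f+N\circ G$, where $f$ and the $\R^k$-valued map $G$ are $C^3$, $\nabla f(0)=0$ and $G(0)=0$. The function $N:\R^k\to\R$ is convex, positively homogeneous of degree one, and strictly positive off the origin. Moreover
\begin{equation}\label{eq:range}
D^2G(0)(u,u)\in\operatorname{range}DG(0)\qquad\text{for all }u\in\ker DG(0).
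\end{equation}
\end{assumptionA}

Condition \eqref{eq:range} holds if $G$ is linear or $DG(0)$ is onto. We allow $k=0$, in which case $U$ is $C^3$ near $0$.

\subsection{Well-Posedness and Set-Up}
Throughout, $\beta\ge1$ and $0<\gamma\le\gamma_0$. Here $\gamma_0\le\min\{1,\mu/(2L^2)\}$ depends only on $U$, and is decreased when necessary. We write
\[
\eps=1/\beta,\qquad\theta=\beta\gamma,\qquad\sigma=\sqrt{2\gamma\eps},\qquad\rho=\rho_{\beta,\gamma}.
\]
Under \A{a:convex} and \A{a:growth}, equation \eqref{eq:sde} has a unique strong solution and invariant law $\pi_\beta$ \cite[Theorems 4.4 and 4.11]{FH}. By \eqref{eq:coercive},
\begin{equation}\label{eq:drift}
|x-\gamma\nabla U(x)|^2\le(1-\mu\gamma)|x|^2+2m^2\gamma^2 .
\end{equation}
Since the noise is Gaussian, Harris's theorem shows that $\rho$ exists and is unique, and that $\mathcal L(x_n)\to\rho$ in total variation; see \cite[Theorem 5.5]{FH}. The law $\rho$ has a density. Any bound on $W_p(\mathcal L(x_n),\pi_\beta)$ passes to $\rho$ as $n\to\infty$, so lower bounds on the bias limit the non-asymptotic estimates of \cite{JS}.

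\subsection{Clean Intersections}\label{sec:clean}
Let $g_1,\dots,g_k:\R^d\to\R$ be convex $C^3$ functions with bounded Hessians, such that $\nabla g_j\neq0$ on $\Sigma_j=\{g_j=0\}$. Let $\mathcal U$ be the class of potentials
\begin{equation}\label{eq:hinge}
U=f+\sum_{j=1}^kw_j\,(g_j)_+,\qquad w_j\ge0,
\end{equation}
where $f$ is $C^3$ and strongly convex with bounded Hessian, and the minimiser $x^*$ is \emph{nondegenerate}, meaning that $0$ lies in the relative interior of $\partial U(x^*)$. These potentials satisfy \A{a:convex} and \A{a:growth}, and their gradients are Lipschitz between the $\Sigma_j$.

We say that the $\Sigma_j$ \emph{meet cleanly} (to second order) if, for every index set $J$, every $x\in\bigcap_{j\in J}\Sigma_j$, every $u$ tangent at $x$ to all the $\Sigma_j$ with $j\in J$, and every $\alpha\in\R^J$,
\begin{equation}\label{eq:cleandef}
\sum_{j\in J}\alpha_j\nabla g_j(x)=0\quad\Longrightarrow\quad\sum_{j\in J}\alpha_j\nabla^2g_j(x)(u,u)=0 .
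\end{equation}
Hyperplanes always meet cleanly, as do hypersurfaces whose normals are linearly independent wherever they intersect. In the plane, the condition says that curves which touch have the same signed curvature at the point of contact.

\subsection{Main Theorems}
Our example is the hinge penalty for two unit discs that touch at the origin:
\begin{equation}\label{eq:example}
U_\circ(v,u)=\big((v-1)^2+u^2-1\big)_++\big((v+1)^2+u^2-1\big)_+,\qquad(v,u)\in\R^2 .
\end{equation}

\begin{thm}\label{th:example}
The potential $U_\circ$ is $2$-strongly convex and satisfies the piecewise Lipschitz assumption of \cite[Theorem 1]{JS}. There exist $\gamma_0,\theta_1>0$ such that
\[
W_1(\rho_{\beta,\gamma},\pi_\beta)\ge\frac1{12\sqrt\beta}\qquad\text{whenever }\gamma\le\gamma_0\text{ and }\beta\gamma\ge\theta_1 .
\]
In particular, $\sup_{\beta\ge1}W_p(\rho_{\beta,\gamma},\pi_\beta)\ge\gamma^{1/2}/(12\sqrt{\theta_1})$ for all $p\ge1$ and $\gamma\le\gamma_0$.
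\end{thm}

\begin{thm}\label{th:upper}
Let \A{a:convex} and \A{a:growth} hold, let $p\ge1$, and let $\xi$ have finite moments of all orders. There exists $c>0$ such that, for all $\beta\ge1$ and $\gamma\le\gamma_0$:
\begin{itemize}
\item[(i)] $W_p(\mathcal L(x_n),\pi_\beta)\le e^{-\mu\gamma n}W_p(\mathcal L(\xi),\pi_\beta)+c\gamma^{1/2}$ for all $n$, and hence $W_p(\rho_{\beta,\gamma},\pi_\beta)\le c\gamma^{1/2}$;
\item[(ii)] $W_1(\rho_{\beta,\gamma},\pi_\beta)\le c\gamma\beta^{1/2}$.
\end{itemize}
\end{thm}

\begin{thm}\label{th:clean}
Let \A{a:convex}, \A{a:growth} and \A{a:clean} hold. There exists $c>0$ such that $W_1(\rho_{\beta,\gamma},\pi_\beta)\le c\gamma$ for all $\beta\ge1$ and $\gamma\le\gamma_0$.
\end{thm}

\begin{thm}\label{th:dichotomy}
Let the $\Sigma_j$ and $\mathcal U$ be as in Section \ref{sec:clean}.
\begin{itemize}
\item[(a)] If the $\Sigma_j$ meet cleanly, then every $U\in\mathcal U$ satisfies $\sup_{\beta\ge1}W_1(\rho_{\beta,\gamma},\pi_\beta)=O(\gamma)$ as $\gamma\to0$.
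\item[(b)] If they do not, then some $U\in\mathcal U$ satisfies $\sup_{\beta\ge1}W_p(\rho_{\beta,\gamma},\pi_\beta)\asymp\gamma^{1/2}$ as $\gamma\to0$, for every $p\ge1$.
\end{itemize}
\end{thm}

\begin{rem}
For $\alpha\in[1/2,1]$, let $C_\alpha(\beta)=\sup_{\gamma\le\gamma_0}\gamma^{-\alpha}W_1(\rho_{\beta,\gamma},\pi_\beta)$ be the best constant in a bound of order $\alpha$. Theorem \ref{th:upper} gives $C_\alpha(\beta)\le c\beta^{\alpha-1/2}$. For $U_\circ$ and large $\beta$, Theorem \ref{th:example} with $\gamma=\theta_1/\beta$ gives the reverse inequality. So the blow-up noted in \cite[Remark 3]{JS} can be removed at order $1/2$, and at no higher order. The exponent $3/4$ plays no special role for the $W_1$ bias.
\end{rem}

\begin{rem}\label{rem:resonance}
The $W_1$ bias for $U_\circ$ is also at most $c(\gamma+\beta^{-1/2})$, as we check after the proof of Theorem \ref{th:example}. It is therefore $O(\gamma)$ both for bounded $\beta$ and for $\beta\ge\gamma^{-2}$, and the loss is invisible at either extreme. It peaks when $\beta\gamma$ is constant. There \eqref{eq:ula} is the stochastic subgradient method with Gaussian gradient noise of fixed variance.
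\end{rem}

\begin{rem}
We do not track the dimension, and our first-order bounds are proved in $W_1$ only. Theorem \ref{th:dichotomy} classifies families of hypersurfaces: part (b) does not assert that every potential on an unclean family is bad. We do not know whether nondegeneracy can be dropped from part (a).
\end{rem}

\section{Preliminary Bounds}
\begin{note}
The constant $c>0$ may change between occurrences. It may depend on $U$, $d$, $p$ and the law of $\xi$, but it is \textbf{independent of $\beta$, $\gamma$ and $n$}. The same applies to $O(\cdot)$.
\end{note}
\begin{note}\label{note:smooth}
If $p\ge2$ and $E[M\,|\,X]=0$, then $\|X+M\|_p^2\le\|X\|_p^2+(p-1)\|M\|_p^2$. Indeed, $t\mapsto\|X+tM\|_p^2$ has derivative zero at $t=0$ and second derivative at most $2(p-1)\|M\|_p^2$.
\end{note}

\begin{lemma}\label{lem:moments}
Let \A{a:convex} and \A{a:growth} hold, let $p\ge2$ and $a\in[0,1)$. Then $\|x_n\|_p^2\le\|\xi\|_p^2+c$, and
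\[
\int|x|^p\,d\rho\le c,\qquad\int U\,d\rho\le c(\gamma+\eps),\qquad\int e^{a\beta U}d\pi_\beta\le(1-a)^{-d}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:drift} and Note \ref{note:smooth}, $\|x_{n+1}\|_p^2\le(1-\mu\gamma)\|x_n\|_p^2+c\gamma$. This gives the first bound, and the second follows by taking $\xi=0$ and $n\to\infty$. Stationarity of the second moment gives
\[
\int\langle x,\nabla U\rangle\,d\rho=d\eps+\frac\gamma2\int|\nabla U|^2d\rho,
\]
so the third bound follows from \eqref{eq:coercive}. For the last, convexity gives $(1-a)U(x)\ge U((1-a)x)$, and we change variables.
\end{proof}

\section{Tangential Bounds}
At low temperature the algorithm oscillates rapidly across the discontinuities and drifts slowly along them. In Lemma \ref{lem:S} we construct a coordinate $S$ that barely feels the jumps of the gradient. Proposition \ref{prop:reduction} then compares the algorithm with a linear recursion. Both the upper and the lower bounds use this comparison.

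\begin{lemma}\label{lem:S}
Let $G$ be $C^3$ near $0$, with $G(0)=0$ and \eqref{eq:range}. Let $T=\ker DG(0)$, let $P_T$ be the orthogonal projection onto $T$, and write $x=u+v$ with $u\in T$, $v\in T^\perp$. There is a polynomial map $S:\R^d\to T$ of degree at most two such that $\Delta S=0$, $DS(0)=P_T$ and
\begin{align}
|S(x)-x|+|DS(x)DS(x)^\top-I_T|&\le c(|v|+|x|^2)\quad\text{on }\R^d,\label{eq:S1}\\
|DS(x)DG(x)^\top|&\le c(|v|+|x|^2)\quad\text{near }0.\label{eq:S2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:range} and polarisation, there is a symmetric bilinear map $\II:T\times T\to T^\perp$ with $DG(0)\II(u,\tau)=-D^2G(0)(u,\tau)$. Define $S$ by
\[
\langle S(x),\tau\rangle=\langle u,\tau\rangle+\langle v,\II(u,\tau)\rangle,\qquad\tau\in T .
\]
The quadratic part is bilinear in $(u,v)$, so $S$ is harmonic. For a unit vector $\tau\in T$,
\[
DS(x)^\top\tau=\tau+\II(u,\tau)+O(|v|).
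\]
Since $\II$ takes values in $T^\perp$, \eqref{eq:S1} follows. To obtain \eqref{eq:S2}, apply $DG(x)=DG(0)+D^2G(0)(u,\cdot)+O(|v|+|x|^2)$ to this vector. We have $DG(0)\tau=0$, and the two terms linear in $u$ cancel.
\end{proof}

For such a map $S$, and a measurable field $A(x)$ of symmetric operators on $T$ with $c^{-1}I\le A(x)\le cI$, consider the property
\begin{equation}\label{eq:R}
|v|+|x|^2\le cU(x),\qquad|DS(x)\nabla U(x)-A(x)S(x)|\le cU(x)\qquad\text{for a.e. }x .
\end{equation}
Under \A{a:convex} and \A{a:growth} it suffices to check \eqref{eq:R} near $0$. Elsewhere both left-hand sides are $O(|x|^2)$, and \eqref{eq:coercive} applies.

\begin{lemma}\label{lem:A3}
Under \A{a:convex}, \A{a:growth} and \A{a:clean}, property \eqref{eq:R} holds with the constant operator $A=P_T\nabla^2f(0)|_T$, and $A\ge\mu I$.
\end{lemma}
\begin{proof}
Near $0$ we have $U\ge N(G(x))-c|x|^2\ge c^{-1}|v|-c|x|^2$. With \eqref{eq:coercive}, this gives the first inequality. By the chain rule, $\nabla U=\nabla f+DG^\top\lambda$ with $\lambda$ in the bounded set $\partial N(0)$. Lemma \ref{lem:S} then gives
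\[
DS\,\nabla U=Au+O(|v|+|x|^2)=AS+O(|v|+|x|^2).
\]
Finally, at $x=u+\frac12\II(u,u)$ we have $G(x)=O(|u|^3)$, and so $U(x)=\frac12\langle u,Au\rangle+O(|u|^3)$. By \eqref{eq:coercive}, $A\ge\mu I$.
\end{proof}

\begin{prop}\label{prop:reduction}
Let \A{a:convex}, \A{a:growth} and \eqref{eq:R} hold, and let $\tilde A(x)$ be another measurable symmetric field with $c^{-1}I\le\tilde A\le cI$. Start \eqref{eq:ula} from $\rho$, and define
\[
y_0=0,\qquad y_{n+1}=(I-\gamma\tilde A(x_n))y_n+\sigma P_Tz_{n+1}.
\]
Then $E|y_n|^2\le c\eps$ and
\[
\limsup_{n\to\infty}E|x_n-y_n|\le c(\gamma+\eps)+c\sqrt{\eps\,\rho(A\ne\tilde A)} .
\]
In particular, $\int|x|\,d\rho\le c(\gamma+\sqrt\eps)$.
\end{prop}
\begin{proof}
For small $\gamma_0$, both $I-\gamma A$ and $I-\gamma\tilde A$ have norm at most $1-\gamma/c$. Hence $E|y_{n+1}|^2\le(1-\gamma/c)E|y_n|^2+d\sigma^2$, which gives the first claim.

Let $\hat x_n=x_n-\gamma\nabla U(x_n)$. Since $S$ is quadratic, $S(x_{n+1})=S(\hat x_n)+\sigma P_Tz_{n+1}+M_{n+1}$, where
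\[
M_{n+1}=\sigma(DS(\hat x_n)-P_T)z_{n+1}+\tfrac12\sigma^2D^2S(z_{n+1},z_{n+1}).
\]
This is a martingale difference, because $\Delta S=0$. By Lemma \ref{lem:moments}, $E|\hat x_n|^2\le E|x_{n+1}|^2\le c(\gamma+\eps)$, so $E|M_{n+1}|^2\le c\gamma\eps(\gamma+\eps)$. Expanding $S(\hat x_n)$ about $x_n$ and using \eqref{eq:R}, we find that $e_n=S(x_n)-y_n$ satisfies
\begin{gather*}
e_{n+1}=(I-\gamma A(x_n))e_n+\gamma r_n+M_{n+1},\\
|r_n|\le c\big(U(x_n)+\gamma|\nabla U(x_n)|^2+|y_n|1_{\{A\ne\tilde A\}}(x_n)\big).
\end{gather*}
Let $e_0'=0$ and $e'_{n+1}=(I-\gamma A(x_n))e'_n+M_{n+1}$. Orthogonality gives $E|e_n'|^2\le c\eps(\gamma+\eps)$, and the triangle inequality gives $\limsup_nE|e_n-e'_n|\le c\sup_nE|r_n|$. We bound $E|r_n|$ by Lemma \ref{lem:moments} and Cauchy--Schwarz. Since $|x_n-S(x_n)|\le cU(x_n)$, the proof is complete.
\end{proof}

\section{Density Bounds}\label{sec:density}
Proposition \ref{prop:reduction} has an error of size $\eps$, which is too large when $\theta=\beta\gamma$ is small. For that regime we prove in Proposition \ref{prop:tv} that the two invariant densities differ by $O(\theta)$ in a weighted total variation norm. Lemma \ref{lem:tail} controls the tails, and Lemma \ref{lem:identity} rewrites stationarity of \eqref{eq:ula} in terms of the generator of \eqref{eq:sde}. Bochner's identity then gives an estimate that does not involve the spectral gap.

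In this section \A{a:convex} and \A{a:growth} hold and $\theta\le\theta_0$, where $\theta_0\le\gamma_0$ is small and depends only on $U$. We magnify space by the factor $\beta$. Put
\[
V(x)=\beta U(\eps x),\qquad b=\nabla V,\qquad\Gamma(x)=(1+\eps^2|x|^2)^{1/2},\qquad\gen=\Delta-\langle b,\nabla\rangle .
\]
Let $\nu\propto e^{-V}$ and $\varrho$ be the images of $\pi_\beta$ and $\rho$, identified with their densities. Write $r=\varrho/\nu-1$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. We have $\int e^{aV}d\nu\le(1-a)^{-d}$ for $a\in[0,1)$, and
\begin{equation}\label{eq:V}
V\ge\tfrac{\mu\eps}2|x|^2,\quad|b|\le c\Gamma,\quad\Gamma^2\le1+c\eps V,\quad|V(x+h)-V(x)|\le c\Gamma(x)|h|+c|h|^2 .
\end{equation}
Let $Q_t=e^{t\Delta}$ be the heat semigroup, with kernel $p_t$. The chain $(\beta x_n)$ has transition operator $PF(x)=(Q_\theta F)(x-\theta b(x))$. For $|a|\le1$ and $t$ below a small constant,
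\begin{equation}\label{eq:heat}
|\nabla^jp_t|\le ct^{-j/2}p_{2t},\qquad p_t(h+h')\le ce^{|h'|^2/4t}p_{2t}(h),\qquad Q_t(\Gamma e^{aV})\le c\Gamma e^{aV+ct\Gamma^2}.
\end{equation}
The first two bounds are standard. The third follows from \eqref{eq:V} and Young's inequality.

\begin{lemma}\label{lem:tail}
There is $\delta>0$, depending only on $U$, such that $\omega=e^{\delta\Gamma^2}$ satisfies $\omega^2\le ce^{V/8}$ and
\[
\|\omega r\|\le c\theta^{-1/4}\|r\|+c\theta<\infty .
\]
\end{lemma}
\begin{proof}
\textit{Step i)} Let $\tilde V(x)=\min_y\{V(y)+|x-y|^2/2\eta\}$ be the Moreau envelope. It is convex with $\eta^{-1}$-Lipschitz gradient, and $V-\frac\eta2|b|^2\le\tilde V\le V$. Since $\nabla\tilde V(x)\in\partial V(x-\eta\nabla\tilde V(x))$, monotonicity gives $\langle b,\nabla\tilde V\rangle\ge|\nabla\tilde V|^2$. By \eqref{eq:V} we can fix $\eta$, independently of $\beta$, so that $\tilde V\ge\frac9{10}V-1$. Then $|\nabla\tilde V(x)|\ge\tilde V(x)/|x|$ implies $|\nabla\tilde V|^2\ge c^{-1}\Gamma^2-c$. Moreover,
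\[
\tilde V(x-\theta b+\sqrt{2\theta}z)\le\tilde V-\theta|\nabla\tilde V|^2+\sqrt{2\theta}\langle\nabla\tilde V,z\rangle+\eta^{-1}(\theta^2|b|^2+2\theta|z|^2).
\]
With $a=9/10$ and $\theta_0$ small, integrating over the Gaussian $z$ gives
\[
\frac{Pe^{a\tilde V}}{e^{a\tilde V}}\le\exp\Big(-\theta\Big(a-\frac{a^2}{1-4a\theta/\eta}\Big)|\nabla\tilde V|^2+c\theta^2\Gamma^2+c\theta\Big)\le e^{\theta(c-\Gamma^2/c)} .
\]
Where $\Gamma\le c$ we have $V\le c\beta$. Hence $Pe^{a\tilde V}\le e^{-\theta}e^{a\tilde V}+e^{c\beta}$ everywhere. Iterating and passing to the limit gives $\int e^{4V/5}d\varrho\le e^{c\beta}/\theta$.

\textit{Step ii)} By \eqref{eq:V} and \eqref{eq:heat},
\[
e^{3V(y)/4}p_\theta(y-x+\theta b(x))\le c\theta^{-d/2}e^{3V(x)/4+c\theta\Gamma(x)^2}\le c\theta^{-d/2}e^{4V(x)/5}.
\]
Integrating against $\varrho(dx)$ gives $\varrho\le e^{c\beta}\theta^{-1-d/2}e^{-3V/4}$. Since $\int e^{-V/8}dx\le c\beta^{d/2}$, it follows that for all $\Theta\ge0$,
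\[
\int_{\{V\ge\Theta\}}e^{V/8}r^2\,d\nu\le e^{c\beta}\theta^{-2-d}e^{-\Theta/4}.
\]
The right-hand side is finite, and it is at most $\theta^2$ for $\Theta=c_1(\beta+\log(1/\theta))$ with $c_1$ a large constant. On $\{V<\Theta\}$, \eqref{eq:V} gives $\Gamma^2\le c(1+\log(1/\theta))$. So for small $\delta$ we have $\omega\le c\theta^{-1/4}$ on this set, and $\omega^2\le ce^{V/8}$ everywhere. The lemma follows by splitting $\|\omega r\|$ between the two sets.
\end{proof}

\begin{lemma}\label{lem:identity}
There are convolution operators $\mathcal D,\mathcal K,\mathcal B$ with even kernels and $\mathcal D1=0$ such that, for every smooth $\psi$ whose derivatives all have polynomial growth,
\begin{equation}\label{eq:identity}
\int\gen\psi\,d\varrho=\theta\int(R_1\psi+R_2\psi+R_3\psi)\,d\varrho .
\end{equation}
Here, with $b=b(x)$,
\[
R_1\psi=\mathcal D\Delta\psi,\qquad R_2\psi=\langle b,\nabla\mathcal K\Delta\psi\rangle,\qquad R_3\psi(x)=-\int_0^1(1-s)(\mathcal B\nabla^2\psi)(x-s\theta b)(b,b)\,ds .
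\]
Each of the kernels of $\mathcal D$, $\mathcal K$, $\sqrt\theta\,\nabla\mathcal K$ and $\mathcal B$ is bounded in modulus by $\int p_t\,\mathfrak m(dt)$, for a measure $\mathfrak m$ of mass at most $c$ on $(0,c\sqrt\theta]$. For $\mathcal B$ this measure is carried by $t\ge\theta$.
\end{lemma}
\begin{proof}
Let $Q=Q_\theta$ and $\bar Q=\int_0^1Q_{s\theta}\,ds$, so that $Q-I=\theta\bar Q\Delta$. The error of the trapezoidal rule is
\[
\mathcal E:=\tfrac12(I+Q)-\bar Q=\frac{\theta^2}2\int_0^1s(1-s)\Delta^2Q_{s\theta}\,ds .
\]
Put $k_0=\lceil\theta^{-1/2}\rceil$ and $\mathcal J=\frac12I+\sum_{k=0}^{k_0-1}\mathcal EQ^k$. Telescoping gives $(I-Q)\mathcal J=I-\bar Q-\mathcal EQ^{k_0}$. Define
\[
\mathcal D=\theta^{-1}\mathcal EQ^{k_0},\qquad\mathcal K=\bar Q-Q\mathcal J,\qquad\mathcal B=Q-\theta\Delta Q\mathcal J,\qquad F=\psi-\theta\mathcal J\Delta\psi .
\]
Then
\[
(Q-I)F=\theta\Delta\psi-\theta^2\mathcal D\Delta\psi,\qquad QF=\psi+\theta\mathcal K\Delta\psi=\mathcal B\psi .
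\]
Expand $PF(x)=QF(x-\theta b)$ by Taylor's formula, using the first expression for $QF$ in the linear term and the second in the remainder. This gives
\[
PF-F=\theta\gen\psi-\theta^2(R_1\psi+R_2\psi+R_3\psi),
\]
and \eqref{eq:identity} follows from $\int(PF-F)\,d\varrho=0$.

For $k\ge1$ and $j\le2$, \eqref{eq:heat} bounds the kernel of $\nabla^j\mathcal EQ^k$ by $c\theta^{-j/2}k^{-2}\int_0^1p_{2(k+s)\theta}\,ds$. It bounds the kernel of $\sqrt\theta\,\nabla\bar Q$ by $c\int_0^1s^{-1/2}p_{2s\theta}\,ds$. The kernel bounds follow, because $Q\mathcal J=\frac12Q+\sum_{k=1}^{k_0}\mathcal EQ^k$ and $k_0^{-2}\le\theta$.
\end{proof}

\begin{prop}\label{prop:tv}
For $\beta\ge1$ and $\theta\le\theta_0$, one has $\int e^{V/4}|\varrho-\nu|\,dx\le c\theta$.
\end{prop}
\begin{proof}
\textit{Step i)} We collect three facts about $\gen$. The distributional Hessian $H$ of $V$ is a measure with values in the positive semidefinite matrices. Integration by parts gives
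\begin{equation}\label{eq:trace}
\int e^{V/2}\nu\,\tr H(dx)=\frac12\int|b|^2e^{V/2}d\nu\le c .
\end{equation}
For $\psi\in C_c^\infty(\R^d)$ we have Bochner's identity
\begin{equation}\label{eq:bochner}
\|\gen\psi\|^2=\|\nabla^2\psi\|^2+\int\nu\,\langle\nabla\psi,H(dx)\nabla\psi\rangle,
\end{equation}
which follows from the smooth case by mollifying $V$. Finally, for locally Lipschitz $V$, the operator $\gen$ on $C_c^\infty(\R^d)$ is essentially self-adjoint in $L^2(\nu)$ \cite{Wie,BKR}. Its closure is then the generator of the form $\|\nabla\psi\|^2$, whose kernel consists of the constants. So $\gen C_c^\infty$ is dense in the mean-zero subspace of $L^2(\nu)$.

\textit{Step ii)} Take $\theta_0$ small relative to $\delta$, so that the finitely many factors of the form $\Gamma^je^{c\sqrt\theta\,\Gamma^2}$ below are at most $c\omega$. By Cauchy--Schwarz, $(Q_t|h|)^2\le Q_t(h^2e^{-V})\,Q_t(e^V)$. Hence \eqref{eq:heat} gives
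\[
\big\|\Gamma^{-1}e^{-ct\Gamma^2}Q_t|h|\big\|\le c\|h\|.
\]
Combine this with the kernel bounds of Lemma \ref{lem:identity}. In $R_3$ we remove the shift $s\theta b$ by \eqref{eq:heat}, which costs a factor $ce^{c\theta\Gamma^2}$ because $t\ge\theta$. We obtain
\begin{equation}\label{eq:Rbounds}
\|\omega^{-1}R_1\psi\|+\sqrt\theta\,\|\omega^{-1}R_2\psi\|+\|\omega^{-1}R_3\psi\|\le c\|\nabla^2\psi\|\le c\|\gen\psi\| .
\end{equation}

\textit{Step iii)} Define $\ell=\theta\mathcal K\Delta\nu=-\theta\operatorname{div}\mathcal K(b\nu)$. This function has integral zero, and it describes the boundary layer of $\varrho$ at the discontinuities. The kernel bounds and \eqref{eq:heat} give
\begin{equation}\label{eq:layer1}
|\mathcal K(b\nu)|\le c\omega\nu,\qquad|\ell|\le c\sqrt\theta\,\omega\nu .
\end{equation}
By \eqref{eq:trace}, the measure $\Delta\nu=\nu(|b|^2dx-\tr H)$ satisfies $\int e^{V/2}|\Delta\nu|\le c$. Also $Q_te^{V/4}\le ce^{V/2}$ for $t\le c\sqrt\theta$. Therefore
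\begin{equation}\label{eq:layer2}
\int e^{V/4}|\ell|\,dx\le c\theta,\qquad\|\ell/\nu\|^2\le c\sqrt\theta\int\omega|\ell|\,dx\le c\theta^{3/2}.
\end{equation}

\textit{Step iv)} Let $\psi\in C_c^\infty$ and $\phi=\gen\psi$. The left-hand side of \eqref{eq:identity} equals $\int\phi r\,d\nu$. On the right, write $\varrho=\nu+r\nu$ and apply \eqref{eq:Rbounds}:
\[
\Big|\int\phi r\,d\nu-\theta\int R_2\psi\,d\nu\Big|\le c\big(\theta+\sqrt\theta\,\|\omega r\|\big)\|\phi\| .
\]
Now $\Delta\psi=\phi+\langle b,\nabla\psi\rangle$, where the last term has bounded variation and compact support. The field $\mathcal K(b\nu)$ is $C^1$. Integrating by parts twice,
\[
\theta\int R_2\psi\,d\nu=\int\ell\,\Delta\psi\,dx=\int\ell\phi\,dx+\theta\int\big\langle\mathcal K(b\nu),\,H(dx)\nabla\psi+\nabla^2\psi\,b\,dx\big\rangle .
\]
By \eqref{eq:layer1}, Cauchy--Schwarz, \eqref{eq:bochner} and \eqref{eq:trace}, the last term has modulus at most
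\[
c\theta\|\phi\|\Big(\int\omega^2\nu\,\big(\tr H(dx)+|b|^2dx\big)\Big)^{1/2}\le c\theta\|\phi\| .
\]
The function $r-\ell/\nu$ lies in $L^2(\nu)$ and has mean zero. So the density statement of Step i) and Lemma \ref{lem:tail} give
\begin{equation}\label{eq:bootstrap}
\|r-\ell/\nu\|\le c\theta+c\sqrt\theta\,\|\omega r\|\le c\theta+c\theta^{1/4}\|r\| .
\end{equation}
With \eqref{eq:layer2}, this yields $\|r\|\le c\theta^{3/4}+c\theta^{1/4}\|r\|$. Since $\|r\|$ is finite, $\|r\|\le c\theta^{3/4}$ for small $\theta_0$. Substituting back into \eqref{eq:bootstrap} gives $\|r-\ell/\nu\|\le c\theta$. Finally,
\[
\int e^{V/4}|\varrho-\nu|\,dx\le\|e^{V/4}\|\,\|r-\ell/\nu\|+\int e^{V/4}|\ell|\,dx\le c\theta .\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{th:example}--\ref{th:dichotomy}}

\begin{proof}[Proof of Theorem \ref{th:example}]
With $x=(v,u)$ we have $U_\circ=|x|^2+\max\{|x|^2,2|v|\}$, which is $2$-strongly convex. Its gradient is affine on each disc and on the exterior, so the assumption of \cite{JS} holds with the two circles as hypersurfaces. Let $D=\{|x|^2<2|v|\}$ be the union of the discs. Then $\partial_uU_\circ=a(x)u$, where $a=2$ on $D$ and $a=4$ elsewhere. We compare the means of the $1$-Lipschitz function $|u|$ under the two laws.

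\textit{Step i) The target.} Substitute $u=\sqrt\eps\,s$ and $v=\eps t$. As $\beta\to\infty$, $\beta U_\circ$ decreases to $s^2+\max\{s^2,2|t|\}$. Since $\int e^{-\max\{s^2,2|t|\}}dt=(1+s^2)e^{-s^2}$, monotone convergence gives
\begin{equation}\label{eq:targetmean}
\sqrt\beta\int|u|\,d\pi_\beta\longrightarrow\frac{\int|s|(1+s^2)e^{-2s^2}ds}{\int(1+s^2)e^{-2s^2}ds}=\frac{3\sqrt2}{5\sqrt\pi}.
\end{equation}

\textit{Step ii) The algorithm.} Let $\gamma\le1/4$, let $x_n=(v_n,u_n)$ be stationary, and let $\zeta_n$ be the second coordinate of $z_n$. Then $u_{n+1}=(1-\gamma a(x_n))u_n+\sigma\zeta_{n+1}$, so $Eu_n^2\le\eps$. Put $y_0=0$ and $y_{n+1}=(1-2\gamma)y_n+\sigma\zeta_{n+1}$. This is a centred Gaussian whose variance increases to $\eps/(2-2\gamma)\in[\eps/2,\eps]$. From
\[
u_{n+1}-y_{n+1}=(1-\gamma a(x_n))(u_n-y_n)-2\gamma y_n1_{D^c}(x_n)
\]
we get $\limsup_nE|u_n-y_n|\le\sqrt{\eps\rho(D^c)}$.

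On $D^c$, either $|v|>1$ or $|v|\le u^2$. The first event has probability at most $c(\gamma+\eps)$ by Lemma \ref{lem:moments}. Given $x_n$ and $u_{n+1}$, the variable $v_{n+1}$ is Gaussian with variance $\sigma^2$. So the second event has probability at most $Eu_{n+1}^2/\sigma\le\theta^{-1/2}$. Hence
\begin{equation}\label{eq:ulamean}
\sqrt\beta\int|u|\,d\rho\ge\frac1{\sqrt\pi}-c\big(\gamma+\eps+\theta^{-1/2}\big)^{1/2}.
\end{equation}
The constants in \eqref{eq:targetmean} and \eqref{eq:ulamean} differ by $(5-3\sqrt2)/(5\sqrt\pi)=0.0854\ldots>1/12$. Since $\beta\ge\theta_1/\gamma_0$, it suffices to take $\gamma_0$ small and $\theta_1$ large. The last claim follows by choosing $\beta=\theta_1/\gamma$.
\end{proof}

For Remark \ref{rem:resonance}, note that $U_\circ$ satisfies \eqref{eq:R} with $G=v$, $S=u$ and $A=a(x)$. By Proposition \ref{prop:reduction} and Lemma \ref{lem:moments}, both $\rho$ and $\pi_\beta$ have first moment at most $c(\gamma+\sqrt\eps)$.

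\begin{proof}[Proof of Theorem \ref{th:upper}]
(i) Realise $\sqrt\gamma z_n$ as the increments of $W$. For $t\in[n\gamma,(n+1)\gamma]$ put
\[
X_t=x_n-(t-n\gamma)\nabla U(x_n)+\sqrt{2\eps}\,(W_t-W_{n\gamma}).
\]
Let $Y_0=\xi$ and $e_t=Y_t-X_t$. By convexity,
\begin{align*}
\langle\nabla U(Y_t),e_t\rangle&\ge U(Y_t)-U(X_t)+\tfrac\mu2|e_t|^2,\\
\langle\nabla U(x_n),e_t\rangle&\le U(Y_t)-U(x_n)-\langle\nabla U(x_n),X_t-x_n\rangle .
\end{align*}
Thus $\frac d{dt}|e_t|^2\le-\mu|e_t|^2+2D_t$, where $D_t=U(X_t)-U(x_n)-\langle\nabla U(x_n),X_t-x_n\rangle\ge0$. Let $I_n$ be the average of $D_t$ over $[n\gamma,(n+1)\gamma]$. Then
\begin{equation}\label{eq:gronwall}
|e_{k\gamma}|^2\le2\gamma\sum_{n<k}a_nI_n,\qquad a_n=e^{-\mu\gamma(k-1-n)}.
\end{equation}
Let $(\mathcal F_t)$ be the filtration of $\xi$ and $W$. Convexity also gives
\[
E[U(x_{n+1})\,|\,\mathcal F_t]\ge U(X_t)-\gamma|\nabla U(X_t)||\nabla U(x_n)|.
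\]
So the conditional mean of $I_n-U(x_{n+1})+U(x_n)$ given $\mathcal F_{n\gamma}$ is at most $c\gamma(1+|x_n|^2)$. Writing $M_{n+1}$ for this variable minus its conditional mean,
\[
I_n\le U(x_{n+1})-U(x_n)+c\gamma(1+|x_n|^2)+M_{n+1}.
\]
Fix $q\ge2$. By \A{a:growth} and Lemma \ref{lem:moments}, $\|M_{n+1}\|_q\le c\sqrt\gamma$, so Note \ref{note:smooth} gives $\|\sum_{n<k}a_nM_{n+1}\|_q\le c$. Since $U\ge0$ and the $a_n$ increase to $1$, we have $\sum_{n<k}a_n(U(x_{n+1})-U(x_n))\le U(x_k)$. Also $\gamma\sum_na_n\le c$. The sum in \eqref{eq:gronwall} is therefore bounded in $L^q$, and $\|e_{k\gamma}\|_{2q}\le c\sqrt\gamma$. Part (i) follows, because synchronous coupling gives $W_p(\mathcal L(Y_t),\pi_\beta)\le e^{-\mu t}W_p(\mathcal L(\xi),\pi_\beta)$.

(ii) If $\theta>\theta_0$, this follows from (i). If $\theta\le\theta_0$, then \eqref{eq:V} and Proposition \ref{prop:tv} give
\[
W_1(\rho,\pi_\beta)\le\eps\int|x||\varrho-\nu|\,dx\le c\sqrt\eps\int V^{1/2}|\varrho-\nu|\,dx\le c\sqrt\eps\,\theta=c\gamma\beta^{1/2}.\qedhere
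\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clean}]
Let $S$ and $A$ be as in Lemma \ref{lem:A3}.

\textit{Step i) The case $\theta>\theta_0$.} Apply Proposition \ref{prop:reduction} with $\tilde A=A$. The law of $y_n$ converges to the centred Gaussian on $T$ with covariance $\eps A^{-1}(I-\gamma A/2)^{-1}$. Hence $\mathcal N=\mathcal N(0,\eps A^{-1})$ satisfies $W_1(\rho,\mathcal N)\le c(\gamma+\eps)$ for all $\gamma\le\gamma_0$. Letting $\gamma\to0$ and using Theorem \ref{th:upper} gives $W_1(\pi_\beta,\mathcal N)\le c\eps$. Therefore $W_1(\rho,\pi_\beta)\le c(\gamma+\eps)$, which is at most $c\gamma$ when $\theta>\theta_0$.

\textit{Step ii) A test function for $\theta\le\theta_0$.} We use the variables of Section \ref{sec:density}. Since $W_1(\rho,\pi_\beta)=\eps W_1(\varrho,\nu)$, we must show that $|\int\phi\,d(\varrho-\nu)|\le c\theta$ for every $1$-Lipschitz $\phi$. Put $\bar S(x)=\beta S(\eps x)$ and $\Lambda=1+V$. By Lemmas \ref{lem:S} and \ref{lem:A3}, $\Delta\bar S=0$ and
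\begin{equation}\label{eq:Sbar}
|D^2\bar S|\le c\eps,\qquad|\bar S-x|\le cV,\qquad|D\bar SD\bar S^\top-I|+|D\bar S\,b-\eps A\bar S|\le c\eps V .
\end{equation}
With \eqref{eq:V}, these imply
\begin{equation}\label{eq:Sbar2}
|b|+|D\bar S|+\sqrt\eps|\bar S|\le c\Lambda,\qquad|D\bar S\,b|\le c\sqrt\eps\Lambda,\qquad\Lambda(x+h)\le c\Lambda(x)(1+|h|)^2 .
\end{equation}

Let $\tilde\phi$ be the restriction of $Q_1\phi$ to $T$. Its derivatives of each positive order are bounded by a constant, and $|\tilde\phi\circ\bar S-\phi|\le c\Lambda$. The Ornstein--Uhlenbeck semigroup on $T$ with generator $\Delta-\eps\langle As,\nabla\rangle$ is
\[
O_t\tilde\phi(s)=E\tilde\phi(e^{-\eps At}s+C_t^{1/2}Z),\qquad C_t=(\eps A)^{-1}(I-e^{-2\eps At})\ge c^{-1}\min\{t,\eps^{-1}\}I,
\]
where $Z$ is a standard Gaussian on $T$. Let $c_0$ be the stationary mean of $\tilde\phi$, and let $\chi=-\int_0^\infty(O_t\tilde\phi-c_0)\,dt$. Then
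\begin{equation}\label{eq:stein}
\Delta\chi-\eps\langle As,\nabla\chi\rangle=\tilde\phi-c_0 .
\end{equation}
We have $|\nabla O_t\tilde\phi|\le e^{-\mu\eps t}$. For $j\ge2$, one Gaussian integration by parts gives $|\nabla^jO_t\tilde\phi|\le c_je^{-\mu\eps t}(t^{-1/2}+\eps^{1/2})$. Integrating in $t$, and then differentiating \eqref{eq:stein}, we find
\begin{equation}\label{eq:chi}
|\nabla\chi|\le c\eps^{-1},\qquad|\nabla^j\chi|\le c_j\eps^{-1/2}\quad(j\ge2),\qquad|\nabla\Delta\chi(s)|\le c(1+\sqrt\eps|s|).
\end{equation}

\textit{Step iii) Conclusion.} Put $\psi=\chi\circ\bar S$, so that $\Delta\psi=\tr\big(\nabla^2\chi(\bar S)D\bar SD\bar S^\top\big)$. (If $T=\{0\}$, then $\psi=0$.) Combining \eqref{eq:Sbar}--\eqref{eq:chi} gives
\[
|\gen\psi-\phi+c_0|\le c\Lambda,\qquad|\nabla\Delta\psi|\le c\Lambda^2,
\]
and, for a.e.\ $x$ and every $y$,
\[
|\nabla^2\psi(y)(b(x),b(x))|\le c\eps^{-1/2}|D\bar S(y)b(x)|^2+c|b(x)|^2\le c\Lambda(x)^2(1+|x-y|)^2 .
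\]
Insert the last two bounds into the terms of Lemma \ref{lem:identity}, using $\mathcal D1=0$ to subtract $\Delta\psi(x)$ in $R_1$. This gives $|R_i\psi|\le c\Lambda^4$ for $i=1,2,3$. Since $\int\gen\psi\,d\nu=0$, identity \eqref{eq:identity} and Proposition \ref{prop:tv} yield
\[
\Big|\int\phi\,d(\varrho-\nu)\Big|\le c\theta\int\Lambda^4d\varrho+c\int\Lambda|\varrho-\nu|\,dx\le c\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}]
(a) Let $U\in\mathcal U$ have minimiser $0$, and let $J=\{j:g_j(0)=0,\ w_j>0\}$. Near $0$ we have $U=f_0+\sum_Jw_j(g_j)_+$ with $f_0\in C^3$. The set $\partial U(0)$ is the image of $[0,1]^J$ under the affine map $\lambda\mapsto\nabla f_0(0)+\sum_Jw_j\lambda_j\nabla g_j(0)$. Its relative interior is therefore the image of $(0,1)^J$, and some $\lambda\in(0,1)^J$ is mapped to $0$. Then \A{a:clean} holds with
\[
f=f_0+\sum_Jw_j\lambda_jg_j,\qquad G=(g_j)_{j\in J},\qquad N(y)=\sum_Jw_j\big((y_j)_+-\lambda_jy_j\big).
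\]
Indeed, \eqref{eq:cleandef} says that for $u\in\ker DG(0)$ the vector $D^2G(0)(u,u)$ is orthogonal to $\ker DG(0)^\top$, which is \eqref{eq:range}. Now apply Theorem \ref{th:clean}.

(b) The upper bound is Theorem \ref{th:upper}(i), so we need only a lower bound in $W_1$.

\textit{Step i) The potential.} Suppose that \eqref{eq:cleandef} fails at $x=0$ for $(J,u,\alpha)$, with $J$ minimal. Then every $\alpha_j$ is non-zero. Up to scaling, $\alpha$ is the only linear relation among the $\nabla g_j(0)$, $j\in J$. For if $\alpha'$ were another, the ratios $\alpha'_j/\alpha_j$ would take two distinct values $t_1,t_2$. The relations $\alpha'-t_i\alpha$ have smaller support and their span contains $\alpha$, so one of them would also violate \eqref{eq:cleandef}.

Put $h_j=\alpha_jg_j$ and $h=\sum_Jh_j$, so that $h(0)=0$ and $\nabla h(0)=0$. Let $T$ be the common tangent space at $0$ of the $\Sigma_j$, $j\in J$, and let $M=P_T\nabla^2h(0)|_T$. Then $M\ne0$. After replacing $\alpha$ by $-\alpha$ if necessary, $M\tau=-\kappa\tau$ for some unit vector $\tau\in T$ and some $\kappa>0$. Define
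\[
U(x)=\frac K2|x|^2+\sum_{j\in J}(h_j(x))_+,\qquad K>|M| .
\]
Since $(h_j)_+=|\alpha_j|(g_j)_++\min\{\alpha_j,0\}g_j$, this has the form \eqref{eq:hinge} when $K$ is large. Its minimiser is $0$. It is nondegenerate, because $\partial U(0)=\sum_J[0,1]\nabla h_j(0)$ and $\sum_J\frac12\nabla h_j(0)=0$. So $U\in\mathcal U$.

\textit{Step ii) Reduction.} Let $G_j=h_j-h/|J|$ for $j\in J$. Then $\ker DG(0)=T$. By Step i), the range of $DG(0)$ is the hyperplane $\{\sum_jy_j=0\}$. The map $G$ takes values in this hyperplane, so \eqref{eq:range} holds and Lemma \ref{lem:S} applies.

For $0\ne v\in T^\perp$, the numbers $\langle\nabla h_j(0),v\rangle$ sum to zero and do not all vanish. Hence $U\ge c^{-1}|v|-c|x|^2$. Moreover, almost everywhere,
\[
\nabla U=Kx+\lambda(x)\nabla h+\sum_J1_{\{h_j>0\}}\nabla G_j,\qquad\lambda(x)=\frac{\#\{j\in J:h_j(x)>0\}}{|J|}.
\]
So \eqref{eq:R} holds with $A(x)=KI+\lambda(x)M$. We apply Proposition \ref{prop:reduction} with
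\[
\tilde A(x)=KI+\max\{\lambda(x),1/|J|\}\,M .
\]

The two fields differ only on the cusp $C=\{h_j\le0\text{ for all }j\in J\}$. Fix $j\in J$. On $C$ we have $|h_j|\le|h|\le c|x|^2$, and hence $|\langle\nabla h_j(0),x\rangle|\le c|x|^2$. Under $\rho$ this linear form has density at most $c/\sigma$. If $\gamma\le\sqrt\eps$, then $\int|x|\,d\rho\le c\sqrt\eps$. Splitting at $|x|=\sqrt\eps\,\theta^{1/6}$ gives
\[
\rho(C)\le c\theta^{-1/6}+c\eps\theta^{1/3}/\sigma\le c\theta^{-1/6}.
\]
Therefore, for $\gamma\le\sqrt\eps$,
\begin{equation}\label{eq:cusp}
\limsup_nE|x_n-y_n|\le c(\gamma+\eps)+c\sqrt\eps\,\theta^{-1/12}.
\end{equation}

\textit{Step iii) Comparison of tails.} Let $K'=K-\kappa/|J|\in(0,K)$. The variable $\eta_n=\langle y_n,\tau\rangle$ satisfies $\eta_{n+1}=q_n\eta_n+\sigma\langle z_{n+1},\tau\rangle$, where $q_n$ is a function of $x_n$ and $q_n\ge q:=1-\gamma K'>0$. Let $\eta^0_n$ solve the same recursion with $q$ in place of $q_n$. It is Gaussian, with limiting variance at least $\eps/K'$.

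We claim that $E\varphi(\eta_n)\ge E\varphi(\eta_n^0)$ for every even convex Lipschitz $\varphi$. Let $Z$ be a standard normal variable. The function $\varphi_1(t)=E\varphi(t+\sigma Z)$ is again even, convex and Lipschitz, and so it is non-decreasing in $|t|$. By induction,
\[
E\varphi(\eta_{n+1})=E\varphi_1(q_n\eta_n)\ge E\varphi_1(q\eta_n)\ge E\varphi_1(q\eta^0_n)=E\varphi(\eta^0_{n+1}).
\]

The target has lighter tails. Fix $a\in(K'/K,1)$. Since $U\ge K|x|^2/2$, Lemma \ref{lem:moments} gives $\pi_\beta(|x|>t\sqrt\eps)\le(1-a)^{-d}e^{-aKt^2/2}$. As $aK>K'$, we can fix $R$ so large that
\[
c_2:=\int_R^\infty\Big(\mathbb P\big(|Z|>t\sqrt{K'}\big)-(1-a)^{-d}e^{-aKt^2/2}\Big)dt>0 .
\]
Testing with the $1$-Lipschitz function $(|\langle x,\tau\rangle|-R\sqrt\eps)_+$ and using \eqref{eq:cusp}, we obtain
\[
W_1(\rho,\pi_\beta)\ge\sqrt\eps\,\big(c_2-c\theta^{-1/12}\big)-c(\gamma+\eps).
\]
Fix $\theta$ so large that the bracket is at least $c_2/2$, and take $\beta=\theta/\gamma$. For all small $\gamma$ we have $\gamma\le\sqrt\eps$, and the right-hand side is at least $\frac{c_2}4\sqrt{\gamma/\theta}$.
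\end{proof}

\section{Examples}
\subsection{Bayesian inference with a Laplacian likelihood}
The examples of \cite[Section 5]{JS} have the form
\[
U(x)=\kappa\sum_{i=1}^k|x-y_i|+\tfrac12\langle x-\bar x,C^{-1}(x-\bar x)\rangle,
\]
with $\kappa>0$, prior mean $\bar x$ and prior covariance $C$. The order obtained there is $1/2$ for $d=1$ and $1/4$ for $d\ge2$.

Suppose that the observations $y_i$ are distinct. If the minimiser is not an observation, then $U$ is smooth near it and \A{a:clean} holds. If the minimiser is $y_i$, let $p_i$ be the gradient at $y_i$ of the remaining terms, so that $|p_i|\le\kappa$. When $|p_i|<\kappa$, \A{a:clean} holds with $G(x)=x-y_i$ and $N(y)=\kappa|y|+\langle p_i,y\rangle$. The remaining case $|p_i|=\kappa$ confines $\bar x$ to finitely many ellipsoids. For every other prior mean, Theorem \ref{th:clean} gives a $W_1$ bias of $O(\gamma)$ uniformly in $\beta\ge1$.

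\subsection{Flat and curved penalties}
Lasso, anisotropic total variation and support vector machine penalties, added to a smooth strongly convex term, have the form \eqref{eq:hinge} with affine $g_j$. Their hyperplanes meet cleanly, however many pass through one point. Theorem \ref{th:dichotomy}(a) therefore applies whenever the minimiser is nondegenerate. The order $1$ cannot be raised in general, as $U=|x|^2/2$ with $\beta=1$ shows.

Curved hypersurfaces can fail to meet cleanly even when no two of them touch. In $\R^3$, take unit vectors with $a_1+a_2+a_3=0$, and let $g_j=|x-a_j|^2-1$. These three spheres are pairwise transversal. At the origin, however, $\sum_j\nabla g_j=0$, while $\sum_j\nabla^2g_j=6I$ does not vanish on their common tangent line. By Theorem \ref{th:dichotomy}(b), they carry a potential whose order, uniformly in temperature, is exactly $1/2$.

\end{document}
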